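# Double unicast over an unknown linear network code: the capacity region when the sources know only the minimum cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two unicast sessions share a directed acyclic network whose relays apply a linear code. The code is fixed over the block, and its transfer matrices have the ranks given by the minimum cuts. The terminals know these matrices and the sources do not. We ask which rates the sources can achieve with arbitrary encoders. When they know only the cut values, we determine the capacity region over every finite field. It is an explicit polygon that depends on six cut values, and zero-error linear codes approach all of it. In the low interference case it coincides with the achievable region of Huang and Ramamoorthy. In the high interference case it can be strictly larger. When the sources also know the graph, and the ranks equal the cuts for every set of first hops, the problem becomes undecidable: over any fixed finite field, no algorithm decides whether the weighted sum capacity reaches a given integer.

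## I. Introduction

Linear network coding solves the multicast problem [2], [3], and the coefficients can be picked at random [4]. A multicast source therefore needs to know almost nothing about the network, since the minimum cuts tell it how fast to send. Unicast sessions are harder. Two of them already capture the difficulty of any number when the relay operations are to be optimized [5].

For this reason several authors let the relays code at random and design only the encoders at the sources. Huang and Ramamoorthy [1] obtained in this way an achievable region for two sessions from six minimum cut values. Xu et al. [6] enlarged it by viewing the network as a deterministic interference channel [7]. Other cut-based regions appear in [8] and [9]. Although the regions of [1] and [6] are described through cut values, their encoders are computed from the transfer matrices. A terminal can learn these matrices from packet headers, but an acyclic network cannot carry them back to the sources.

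Here we ask what is achievable when the cut values are all that the *encoders* know. Throughout, the relays use a fixed linear code whose ranks attain the cuts. We prove the following.

- The capacity region is an explicit polygon, the same over every finite field (Theorem 3.3). The converse covers nonlinear encoders. The result follows from a capacity theorem for any number of sources, provided that each receiver hears at most one source it does not want (Theorem 3.1).
- The low interference region of [1] is exactly this capacity region (Corollary 3.4). The high interference region of [1] can be strictly smaller.
- If the sources are also told the graph, and the ranks attain the cuts from every set of first hops, then weighted sum capacity is undecidable (Theorem 4.4).

So the region is a simple polygon when the sources know only the cuts, and also when they know everything [6]. Between these two levels of knowledge, exact questions about it cannot be answered by any algorithm.

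Section II gives the model. Section III treats sources that know the cut vector, and Section IV treats sources that know the graph. Section V compares the results with earlier work.

## II. System Model

The network is a directed acyclic graph $G$ with sources $s_1,s_2$ and terminals $t_1,t_2$, where $t_i$ wants the message of $s_i$. Sources have no incoming edges and terminals have no outgoing edges. All other nodes are relays. Each edge carries one symbol of $\mathbb F=GF(q)$ per use, and $p$ is the characteristic of $\mathbb F$. Logarithms, entropy $\mathsf H$ and mutual information $\mathsf I$ are to base $q$.

As in [1], $k_{I-J}$ is the minimum cut from the sources indexed by $I$ to the terminals indexed by $J$. The nine values form the *cut vector* $k$.

Over $n$ uses, source $s_i$ sends an $N_i\times n$ matrix $X_i$, with one row per outgoing edge. Each relay sends linear combinations of its incoming rows, with coefficients that are fixed over the block. Terminal $t_j$ thus receives
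$$Z_j=H_{j1}X_1+H_{j2}X_2 .$$
We keep the assumption of [1] that
$$\operatorname{rank}H_{ji}=k_{i-j},\qquad \operatorname{rank}[H_{j1}\ \ H_{j2}]=k_{12-j}. \tag{1}$$

The knowledge of the sources is a finite family of possible transfer matrices. The messages are independent and uniform. An encoder is an arbitrary function of its message, and it is the same for the whole family. A decoder may depend on the actual matrices. A rate pair is achievable if the error probability tends to zero for every member of the family, and the capacity region is the closure of the achievable pairs. We consider two families.

*Known cut vector.* The family consists of all matrices satisfying (1), where we may assume that $Z_j$ has $k_{12-j}$ rows. We write $\mathcal C_q(k)$ for its capacity region.

*Known graph.* A *bundle* is the set of parallel edges from a source to one of its neighbors. An assignment of relay coefficients is *regular* if, for every set of bundles and each terminal, the transfer matrix from those bundles has rank equal to their minimum cut to that terminal. Regularity implies (1). A random assignment is regular with probability tending to one as $q$ grows [3], [4]. The family consists of all regular assignments on $G$, which we assume exist. We write $\mathcal C_q(G)$ for its capacity region.

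## III. Capacity region for a given cut vector

We begin with a more general setting. There are $K$ sources, and source $i$ sends an $N_i\times n$ matrix $X_i$. A *receiver* consists of matrices $H_1,\dots,H_K$ and a set $D$ of wanted sources. It observes $Z=\sum_iH_iX_i$. One code must serve a finite family of receivers, and every source is wanted by at least one of them.

The family is *invariant* if it is closed under
$$(H_1,\dots,H_K;D)\mapsto(H_1\Phi_1,\dots,H_K\Phi_K;D)$$
for all invertible $\Phi_1,\dots,\Phi_K$. The family defined by (1) is invariant.

A *profile* of length $N$ is a sequence $1\ge\phi(1)\ge\dots\ge\phi(N)\ge0$. We write $\phi(x,y]=\sum_{x<t\le y}\phi(t)$. In the proof below, $\phi(t)$ is the new information in the $t$-th random combination of a source's rows. We write $\operatorname{span}$ for column span.

**Theorem 3.1.** *Consider an invariant family in which every receiver has $H_i\ne0$ for at most one $i\notin D$. A nonnegative vector $(R_1,\dots,R_K)$ lies in the capacity region if and only if there are profiles $\phi_i$ of length $N_i$ such that the following hold for every receiver, with $r_i=\operatorname{rank}H_i$.*

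*(a) For $i\in D$, $\phi_i$ vanishes beyond $r_i$, and $R_i\le\phi_i(0,r_i]$.*

*(b) For every subspace $W$ of the receiver's output space, with $w_i=\dim(W\cap\operatorname{span}H_i)$,*
$$\sum_i\phi_i(r_i-w_i,\,r_i]\le\dim W .$$

*Every point of the region is a limit of rates of zero-error linear codes.*

*Proof. Converse.* Take a sequence of codes with vanishing error probability. Let the $\Phi_i$ be uniformly random invertible matrices, independent of each other and of the messages. Define $n\phi_i(t)$ as the entropy of row $t$ of $\Phi_iX_i$, given $\Phi_i$ and the earlier rows. The rows of $\Phi_i$ are exchangeable and conditioning reduces entropy, so $\phi_i$ is a profile. If $A$ has rank $x$, the row space of $A\Phi_i$ is uniform among subspaces of dimension $x$. Hence
$$\mathsf H(A\Phi_iX_i\mid\Phi_i)=n\phi_i(0,x]. \tag{2}$$

Fix a receiver. For $i\in D$, give it all messages other than the $i$-th. Fano's inequality then yields
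$$\mathsf H(H_iX_i)\ge\max\{nR_i,\mathsf H(X_i)\}-o(n). \tag{3}$$

There is at most one unwanted term in $Z$, so $Z$ and the wanted messages determine every $H_iX_i$. These terms are independent. Let $\Pi$ be the quotient map modulo $W$. Fano's inequality gives
$$\sum_i\mathsf H(H_iX_i)-o(n)\le\mathsf H(Z)\le n\dim W+\sum_i\mathsf H(\Pi H_iX_i). \tag{4}$$

By invariance, (3) and (4) also hold with $H_i\Phi_i$ in place of $H_i$. Average over the $\Phi_i$ and apply (2), noting that $\Pi H_i$ has rank $r_i-w_i$. Along a subsequence the profiles converge, and their limits satisfy (a) and (b).

*Achievability.* Multiply the profiles by a factor slightly below one and round down to a common denominator. At an arbitrarily small cost in rate, they are now rational and (b) is strict for every $W\neq0$.

We use maximum rank distance codes [10]. For $0\le u\le N\le n'$ there is a linear space $U$ of $N\times n'$ matrices over $\mathbb F$, of dimension $un'$, whose nonzero members have rank greater than $N-u$. Left multiplication by a matrix of rank at least $u$ is injective on $U$. In particular, a $u\times N$ matrix of rank $u$ maps $U$ onto all $u\times n'$ matrices. It follows that $\dim AU=n'\min(u,\operatorname{rank}A)$ for every $A$.

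Put $\phi_i(0)=1$ and $\phi_i(N_i+1)=0$, and let $n$ be a large multiple of the denominator. Source $i$ divides its columns into blocks of lengths $n(\phi_i(u)-\phi_i(u+1))$, for $0\le u\le N_i$. On block $u$ it uses the above code with parameter $u$. The product code $U_i$ satisfies
$$\dim AU_i=n\phi_i(0,\operatorname{rank}A]\qquad\text{for every }A. \tag{5}$$
The message is a matrix in $U_i$. The source multiplies it on the right by an $n\times n$ matrix $Q_i$ and sends the result. We choose the $Q_i$ independently and uniformly at random.

Say that a receiver *fails* if $\sum_iy_iQ_i=0$ for some $y_i\in H_iU_i$, not all zero. Fix a nonzero tuple $(y_i)$ and let $W=\sum_i\operatorname{span}y_i$. The columns of $\sum_iy_iQ_i$ are independent and uniform on $W$, so this sum vanishes with probability $q^{-n\dim W}$.

The members of $H_iU_i$ whose columns lie in $W$ form the kernel of $\Pi$ on $H_iU_i$. By (5), this kernel has dimension $n\phi_i(r_i-w_i,r_i]$. The failure probability is therefore at most
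$$\sum_{W\ne0}q^{-n\left(\dim W-\sum_i\phi_i(r_i-w_i,r_i]\right)} .$$
The numbers of subspaces and of receivers do not depend on $n$. So for large $n$ there are matrices $Q_i$ for which no receiver fails. Every receiver then recovers $H_i$ times the $i$-th message, for all $i$. For $i\in D$, condition (a) and (5) show that $H_i$ is injective on $U_i$. ∎

We now specialize to double unicast. The next lemma finds the best profile for a source that has been given a share of each terminal's space. We write $x^+=\max(x,0)$.

**Lemma 3.2 (Budget Lemma).** *Let $0\le a\le d\le N$ and $0\le e\le c\le N$ be integers, let $g=\max(a,c)$, and let $\xi,\eta\in[0,1]$. Let $\rho$ be the least of*
$$a+\xi(d-a),\qquad e+\eta(\max(c,d)-e),\qquad e+\eta(g-e)+\xi(d-g)^+ .$$
*Consider profiles of length $N$ that vanish beyond $d$ and satisfy*
$$\phi(a,d]\le\xi(d-a),\qquad \phi(e,c]\le\eta(c-e). \tag{6}$$
*One of them has $\phi(0,d]\ge\rho$. If $c>e$ or $\eta=1$, all of them have $\phi(0,d]\le\rho$.*

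*Proof.* Suppose $c>e$ or $\eta=1$. Since $\phi$ is nonincreasing, (6) gives $\phi(e,t]\le\eta(t-e)$ for $t\ge c$, and $\phi(t,d]\le\xi(d-t)$ for $a\le t\le d$. Together with $\phi\le1$, these give the three upper bounds.

For existence, suppose first that $d\le c$. Take the profile with $\phi(0,x]=\min(x,\rho)$. The left sides of (6) are $(\rho-a)^+$ and $(\rho-e)^+$, so (6) holds.

Now let $c<d$. It is enough to attain one of the three expressions. Start with the profile equal to $1$ on $(0,e]$ and to $\eta$ on $(e,d]$. It meets the second constraint and attains the second expression. If it violates the first constraint, there are two cases.

- If $a\le e$, scale it down on $(a,d]$ until the first constraint is tight. This attains the first expression.
- If $a>e$, then $\eta>\xi$. Use instead the values $1,\sigma,\xi$ on $(0,e]$, $(e,a]$, $(a,d]$, with $\sigma\in[\eta,1]$ as large as the second constraint allows. If $\sigma=1$, this attains the first expression. Otherwise $c>e$ and the second constraint is tight. Then $\phi(e,g]=\eta(g-e)$, and the third expression is attained. ∎

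For $\{i,j\}=\{1,2\}$, put
$$d_i=k_{i-i},\quad c_i=k_{i-j},\quad a_i=k_{12-i}-k_{j-i},\quad e_i=k_{12-j}-k_{j-j},\quad g_i=\max(a_i,c_i).$$
At $t_i$, the spans of the two transfer matrices intersect in dimension $m_i=d_i-a_i=c_j-e_j$. In the next theorem, $\xi_i$ is the share of this intersection given to $s_i$.

**Theorem 3.3.** *For every cut vector $k$ and every $q$, the region $\mathcal C_q(k)$ consists of the nonnegative pairs $(R_1,R_2)$ for which there are $\xi_1,\xi_2\in[0,1]$ such that, for $\{i,j\}=\{1,2\}$,*
$$R_i\le a_i+\xi_i(d_i-a_i), \tag{7}$$
$$R_i\le e_i+(1-\xi_j)(\max(c_i,d_i)-e_i), \tag{8}$$
$$R_i\le e_i+(1-\xi_j)(g_i-e_i)+\xi_i(d_i-g_i)^+ . \tag{9}$$
*Every nonempty invariant family of transfer matrices satisfying (1) has this same capacity region.*

*Proof.* We first show that, for two sources, condition (b) need only be checked at $W_0=\operatorname{span}H_1\cap\operatorname{span}H_2$. The function $L_i(w)=\phi_i(r_i-w,r_i]$ is convex, vanishes at $0$, and has increments at most one. Suppose (b) holds at $W_0$. For any $W$, put $w_0=\dim(W\cap W_0)$. Convexity gives $L_1(w_0)+L_2(w_0)\le w_0$, and so
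$$L_1(w_1)+L_2(w_2)\le w_0+(w_1-w_0)+(w_2-w_0)\le\dim W .$$

Condition (b) at $t_i$ therefore reads
$$\phi_i(a_i,d_i]+\phi_j(e_j,c_j]\le m_i .$$
This holds exactly when, for some $\xi_i\in[0,1]$, the first term is at most $\xi_im_i$ and the second is at most $(1-\xi_i)m_i$. If $m_i=0$ we may take $\xi_i=0$. Once $\xi_1,\xi_2$ are fixed, the two profiles are constrained separately. Apply Lemma 3.2 to source $i$ with $\xi=\xi_i$ and $\eta=1-\xi_j$. ∎

The remaining cut values $k_{1-12},k_{2-12},k_{12-12}$ are of no use to the sources, because prescribing the corresponding ranks leaves the family invariant. Similarly, suppose each source has a single bundle and that bundle ends at a relay. Then the regular assignments form an invariant family, so $\mathcal C_q(G)=\mathcal C_q(k)$. This is the case once the artificial source nodes of [1] are inserted.

### A. Low Interference Case

In the terminology of [1], interference is low if $k_{1-2}+k_{2-1}\le\min(k_{12-1},k_{12-2})$. Equivalently, $c_i\le a_i$ for both $i$. The final region of [1] for this case is the convex hull of its Regions 1, 2′ and 3′. It consists of the nonnegative pairs dominated by a convex combination of
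$$(d_1,e_2),\qquad(e_1,d_2),\qquad(a_1,a_2).$$

**Corollary 3.4.** *In the low interference case, this region equals $\mathcal C_q(k)$ for every $q$.*

*Proof.* The three points satisfy (7)–(9) with $(\xi_1,\xi_2)=(1,0)$, $(0,1)$ and $(0,0)$, respectively.

Conversely, let $(R_1,R_2)$ satisfy (7)–(9). Here $g_i=a_i$ and $c_i\le d_i$. If $\xi_1+\xi_2\le1$, then (9) says that
$$(R_1,R_2)\le\xi_1(d_1,e_2)+\xi_2(e_1,d_2)+(1-\xi_1-\xi_2)(a_1,a_2).$$
Otherwise $1-\xi_1<\xi_2$, and (8) gives $(R_1,R_2)\le(1-\xi_2)(d_1,e_2)+\xi_2(e_1,d_2)$. ∎

### B. High Interference Case

Here the region of [1] need not be optimal. Let a relay have three edges from each source and three edges to $t_1$. Let a second relay have one edge from $s_1$, two from $s_2$, and two to $t_2$. Then
$$k_{1-1}=k_{2-1}=k_{12-1}=3,\qquad k_{1-2}=1,\qquad k_{2-2}=k_{12-2}=2 .$$
Inequalities (7)–(9) reduce to $R_1\le3\min(\xi_1,1-\xi_2)$ and $R_2\le\min(1+\xi_2,3-3\xi_1)$. Hence $\mathcal C_q(k)$ is given by
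$$R_1+R_2\le3,\qquad R_1+3R_2\le6 .$$
Its corner $(3/2,3/2)$ comes from the profiles $\phi_1=(\frac12,\frac12,\frac12,0,\dots)$ and $\phi_2=(1,\frac12,0,\dots)$.

For this network, the base region of [1] has $R_1+R_2\le2$. Its Region 2 has $R_2\le1$ and $R_1+R_2\le3$, and its Region 3 does not apply. Their convex hull lies in $R_1+2R_2\le4$, so its symmetric rate is at most $4/3$.

## IV. Capacity region for a given graph

Knowing the graph can help. Suppose both sources have an edge to a relay that has one edge to $t_1$, and $s_2$ also has an edge to $t_2$. Then $(1,1)\in\mathcal C_q(G)$, whereas $\mathcal C_q(k)$ is the triangle $R_1+R_2\le1$. We show that $\mathcal C_q(G)$ has no description like that of Theorem 3.3, even if $s_2$ cannot reach $t_1$.

Let $\delta=(\delta_A)$ be integers indexed by the nonempty sets $A\subseteq\{1,\dots,\nu\}$, and put $\|\delta\|=\sum_A|\delta_A|$. For subspaces $V_1,\dots,V_\nu$, write $V_A=\sum_{v\in A}V_v$. Define
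$$\operatorname{val}_p(\delta)=\sup\Big\{\frac1n\sum_A\delta_A\dim V_A:\ n\ge1,\ V_v\subseteq GF(p)^n\Big\}.$$
We will express this number as a weighted sum capacity. The main step is to extract subspaces from a code that may be nonlinear.

**Lemma 4.1 (Subspace Lemma).** *For each prime $p$ there is a positive integer $C_p$ with the following property. Let $P,P'$ be jointly distributed in a finite vector space over $GF(p)$. Put $S=P+P'$ and*
$$\varepsilon=C_p\big(3\mathsf I(P;P')+2\mathsf H(S)-\mathsf H(P)-\mathsf H(P')\big).$$
*Then there is a subspace $V$, depending on $S$, such that $\mathsf H(P\bmod V\mid S)\le\varepsilon$ and $\mathbb E\log|V|\le\mathsf H(P)+\varepsilon$.*

*Proof.* The Ruzsa distance is $d[X;Y]=\mathsf H(X'-Y')-\frac12\mathsf H(X)-\frac12\mathsf H(Y)$, where $X',Y'$ are independent copies of $X,Y$. We quote two results.

The entropic Balog–Szemerédi–Gowers lemma [11, Lemma A.2] states that the average over $s$ of $d[(P\mid S=s);(P'\mid S=s)]$ is at most
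$$3\mathsf I(P;P')+2\mathsf H(S)-\mathsf H(P)-\mathsf H(P').$$
The polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao ([11] for $p=2$, [12] in general) gives a constant $C'_p$ with the following property. For any $X,Y$ in a finite vector space over $GF(p)$, some subspace $V$ satisfies $d[X;U_V]\le C'_p\,d[X;Y]$, where $U_V$ is uniform on $V$.

Now
$$d[X;U_V]=\mathsf H(X\bmod V)+\tfrac12(\log|V|-\mathsf H(X)).$$
Since $\mathsf H(X\bmod V)\ge\max\{0,\mathsf H(X)-\log|V|\}$, both $\mathsf H(X\bmod V)$ and $\log|V|-\mathsf H(X)$ are at most $2d[X;U_V]$. Apply this for each value of $S$, average, and take $C_p\ge2C_p'$. ∎

### A. The network

Let $b=2(2^\nu-1)$, and fix an integer
$$\lambda\ge2+8C_p\nu b\|\delta\| .$$
The network $G_{\delta,\lambda}$ has relays $1,\dots,\nu$ and further relays called *probes*. A probe of type $A$ has one edge from each relay $v\in A$ and a single outgoing edge, which goes to a terminal.

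- Terminal $t_1$ has $2\lambda+\delta_A$ probes of type $A$, for each $A$.
- Terminal $t_2$ has two probes of each type, $b$ in all. Each of them also has one edge from $s_2$.
- Source $s_1$ has a bundle of $N$ edges to each relay $v$, where $N$ is the total number of probes.

**Theorem 4.2.** *For every power $q$ of $p$, the network $G_{\delta,\lambda}$ has a regular assignment, and*
$$\max\{R_1+\lambda R_2:(R_1,R_2)\in\mathcal C_q(G_{\delta,\lambda})\}=\lambda b+\operatorname{val}_p(\delta).$$

*Proof.* Let $X^v$ be the matrix that $s_1$ sends to relay $v$. Choose invertible matrices $\Phi_v$. Let relay $v$ put a different row of $\Phi_vX^v$ on each outgoing edge, and let each probe add its inputs. The rank from a set of bundles to a terminal is then the number of that terminal's probes which the bundles reach. The outgoing edges of these probes form a cut. So every such assignment is regular.

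*Achievability.* Take subspaces $V_v\subseteq GF(p)^n$ and extend their scalars to $\mathbb F$. Source $s_1$ keeps all rows of $X^v$ in $V_v$. Into each probe of type $A$, source $s_2$ sends a vector from a fixed complement of $V_A$. In a regular assignment the coefficient of this vector is nonzero, and the interference lies in $V_A$. Hence $t_2$ decodes at rate
$$R_2=b-\frac2n\sum_A\dim V_A .$$

By regularity, the combinations of the rows of $X^v$ that appear in the probes of $t_1$ whose type contains $v$ are linearly independent. So the allowed inputs map onto the product of the spaces $V_A$, with one factor for each probe of $t_1$. For every regular assignment this map has rank
$$r=\sum_A(2\lambda+\delta_A)\dim V_A .$$

Use $L$ blocks, and encode by a uniformly random linear map from $\mathbb F^{(Lr-\kappa)^+}$ into the allowed inputs. For each assignment, the composite map is injective except with probability at most $q^{-\kappa}$. There are finitely many assignments, so a constant $\kappa$ suffices for all of them. Thus $R_1$ approaches $r/n$, and $R_1+\lambda R_2$ approaches $\lambda b+\frac1n\sum_A\delta_A\dim V_A$.

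*Converse.* Use the assignments above, with the $\Phi_v$ independent and uniform. All entropies below are conditioned on $\Phi=(\Phi_v)$. Let $Y$ be the list of the contributions of $s_1$ to the $b$ probes of $t_2$. Fano's inequality gives $nR_1\le\mathsf H(Z_1)+o(n)$ and $nR_2\le nb-\mathsf H(Y)+o(n)$. It remains to prove, for any input distribution at $s_1$, that
$$\mathsf H(Z_1)-\lambda\mathsf H(Y)\le n\operatorname{val}_p(\delta). \tag{10}$$

From now on a probe stands for the contribution of $s_1$ to its output. The rows of each $\Phi_v$ are exchangeable, so the entropy of a set of probes depends only on how many it has of each type. Let $h_A$ be the entropy of one probe of type $A$. Let $h'_A$ be its entropy given two other probes of every type. Put
$$\Delta=\mathsf H(Y)-2\sum_Ah'_A,\qquad \Theta=2\sum_Ah_A-\mathsf H(Y).$$

Expand $\mathsf H(Y)$ by the chain rule, starting with a probe of type $A$. The first term is $h_A$, and each later term of type $B$ is at least $h'_B$. Hence
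$$0\le h_A-h'_A\le\Delta\quad\text{for all }A,\qquad\text{and so}\qquad 0\le\Theta\le b\Delta. \tag{11}$$
Next expand $\mathsf H(Z_1)$, starting with two probes of each type. This gives
$$\mathsf H(Z_1)\le\mathsf H(Y)+\sum_A(2\lambda-2+\delta_A)h'_A .$$
With (11), it follows that
$$\mathsf H(Z_1)-\lambda\mathsf H(Y)\le\sum_A\delta_Ah_A-(\lambda-1-\|\delta\|)\Delta. \tag{12}$$

We now show that $(h_A)$ is within a multiple of $\Delta$ of an average of rank functions. Let $P_v,P'_v$ be the two entries of $Y$ of type $\{v\}$, and let $S_v=P_v+P_v'$. Adding one row of $\Phi_v$ to another preserves its distribution. So the collection $(P_v,S_v)_v$ has the same joint entropies as $(P_v,P'_v)_v$.

For any subcollection of $Y$, the sum of the individual entropies exceeds the joint entropy by at most $\Theta$. Writing $S=(S_v)_v$ and $P_A=(P_v)_{v\in A}$, we obtain
$$\mathsf I(P_v;P'_v)\le\Theta,\qquad \mathsf I(P_A;S)\le\Theta,\qquad \mathsf H(P_A\mid S)\ge\sum_{v\in A}h_{\{v\}}-\Theta. \tag{13}$$
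Also $\mathsf H(S_v)=\mathsf H(P_v)=\mathsf H(P'_v)$.

Apply Lemma 4.1 for each value of $\Phi$ and average. We get $GF(p)$-subspaces $V_v\subseteq\mathbb F^n$ that depend on $(\Phi,S_v)$. With $\ell_A=\mathbb E\log|V_A|$ and $\varepsilon=3C_p\Theta$, they satisfy
$$\mathsf H(P_v\bmod V_v\mid S)\le\varepsilon,\qquad \ell_{\{v\}}\le h_{\{v\}}+\varepsilon. \tag{14}$$

The sum $\sum_{v\in A}P_v$ has entropy $h_A$. Given $S$ and the cosets $P_v\bmod V_v$, it lies in a known coset of $V_A$. By (13) and (14),
$$h_A\le\ell_A+\nu\varepsilon+\Theta .$$
If the sum is given as well, then $P_A$ lies in a known coset of the kernel of the addition map $\bigoplus_{v\in A}V_v\to V_A$. Therefore
$$\mathsf H(P_A\mid S)\le h_A+\nu\varepsilon+\sum_{v\in A}\ell_{\{v\}}-\ell_A .$$
By (13) and (14), this gives $\ell_A\le h_A+2\nu\varepsilon+\Theta$. Combining the two bounds with (11),
$$|h_A-\ell_A|\le7C_p\nu b\,\Delta .$$

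By the choice of $\lambda$, the right side of (12) is at most $\sum_A\delta_A\ell_A$. If $q=p^f$, then $\mathbb F^n$ has dimension $fn$ over $GF(p)$, and $\log|V_A|=\frac1f\dim_{GF(p)}V_A$. Hence $\sum_A\delta_A\ell_A\le n\operatorname{val}_p(\delta)$, which proves (10). ∎

### B. Undecidability

The next lemma adapts the reduction of Kühne and Yashfe [13] from the word problem in sofic groups. We include a proof of the form we need.

**Lemma 4.3.** *For each prime $p$, no algorithm decides from $\delta$ whether $\operatorname{val}_p(\delta)\ge1$.*

*Proof.* There is a finitely presented solvable group $\Gamma_0$ with undecidable word problem [14]. Solvable groups are sofic, and so are free products of sofic groups [15]. Thus $\Gamma=\Gamma_0*\langle\tau\rangle$ is sofic, where $\langle\tau\rangle$ is infinite cyclic. This means that there are maps $s\mapsto T_s$ from $\Gamma$ to permutations of $n'$ points, with $n'\to\infty$, that have two properties. For fixed $x,y$, the permutations $T_yT_x$ and $T_{yx}$ differ at $o(n')$ points. For fixed $s\ne1$, the permutation $T_s$ has $o(n')$ fixed points.

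Given a word $w_0$ in $\Gamma_0$, put $w=w_0\tau w_0^{-1}\tau^{-1}$. Then $w=1$ if $w_0=1$, and $w$ has infinite order otherwise. By adding generators, compute a finite presentation of $\Gamma$ in which $1$ and $w$ are generators and every relation has the form $yx=z$. Include the relations $1s=s$ and $s1=s$ for every generator $s$.

Introduce subspaces $B_1,B_2,B_3$, and a subspace $V_s^{ij}$ for each generator $s$ and each $ij\in\{12,23,13\}$. Consider the following conditions.

1. $B_1,B_2,B_3$ are independent.
2. Any two of $B_i,B_j,V_s^{ij}$ are independent, and their sum contains the third.
3. $V_z^{13}\subseteq V_x^{12}+V_y^{23}$ for each relation $yx=z$.
4. $V_w^{12}$ and $V_1^{12}$ are independent.

The *defect* of an independence condition is the sum of the dimensions minus the dimension of the sum. The defect of $V\subseteq V'$ is $\dim(V+V')-\dim V'$. Let $\delta$ express $\dim(B_1+B_2+B_3)$ minus the sum of all defects. Defects are nonnegative. So $\operatorname{val}_p(\delta)\ge1$ exactly when there is a sequence of arrangements with $\dim(B_1+B_2+B_3)=n-o(n)$ and all defects $o(n)$.

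Suppose conditions 1 and 2 hold exactly. Then $V_s^{ij}=\{u-T_s^{ij}u:u\in B_i\}$ for an isomorphism $T_s^{ij}:B_i\to B_j$. The defects of conditions 3 and 4 are
$$\operatorname{rank}(T_z^{13}-T_y^{23}T_x^{12})\qquad\text{and}\qquad\dim\ker(T_w^{12}-T_1^{12}). \tag{15}$$

If $w_0\ne1$, take $n=3n'$ and let every $T_s^{ij}$ be the permutation matrix of $T_s$. Every fixed positive power of $T_w$ has $o(n')$ fixed points, so $T_w$ has $o(n')$ cycles. All the quantities in (15) are then $o(n)$, and $\operatorname{val}_p(\delta)=1$.

Conversely, take a sequence of arrangements as above. All the subspaces have dimension $n/3+o(n)$. We can make conditions 1 and 2 exact by changing each subspace in $o(n)$ dimensions. First shrink the $B_i$ until they are independent and of equal dimension. Then replace each $V=V_s^{ij}$ by a complement of $(V\cap B_i)+(V\cap B_j)$ in $V\cap(B_i+B_j)$. This is the graph of a partial isomorphism, which we extend to all of $B_i$. The defects remain $o(n)$.

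Identify the $B_i$ so that $T_1^{12}=T_1^{23}=I$. By (15) and the relations $1s=s1=s$, the three maps $T_s^{ij}$ agree up to rank $o(n)$. Hence $s\mapsto T_s^{12}$ defines a homomorphism from $\Gamma$ to the group of sequences of invertible matrices, taken modulo the normal subgroup of sequences with $\operatorname{rank}(T-I)=o(n)$. Condition 4 gives $\operatorname{rank}(T_w^{12}-I)=n/3-o(n)$. So $w\ne1$, and therefore $w_0\ne1$. ∎

**Theorem 4.4.** *Fix a finite field $GF(q)$. No algorithm decides, given a double unicast network $G$ that has a regular assignment and positive integers $\lambda,\mu$, whether some pair in $\mathcal C_q(G)$ has $R_1+\lambda R_2\ge\mu$. This holds even for networks with $k_{2-1}=0$ in which every path has at most three edges.*

*Proof.* Given $\delta$, construct $G_{\delta,\lambda}$ and put $\mu=\lambda b+1$. Apply Theorem 4.2 and Lemma 4.3. ∎

## V. Comparison with existing results

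Reference [1] proves inner bounds only. Corollary 3.4 shows that its low interference region can be reached without the transfer matrices, and that it cannot be enlarged by encoders that know only the cut vector. Xu et al. [6] find the optimal region for encoders that know the matrices, using the theorem of El Gamal and Costa [7]. Their region necessarily contains ours, and the difference measures the value of that knowledge. Our converses do not cover schemes that redesign the relay operations.

The closest converse results concern the degrees of freedom of Gaussian multiple-antenna interference channels without channel knowledge at the transmitters [16], [17]. Zhu and Guo [17] settle the two-user case with full-rank isotropic fading. The monotonicity of the profile in Theorem 3.1 is a finite-field counterpart of their Lemma 3. In our setting the ranks are arbitrary cut values, and the two spans at a terminal may intersect in any dimension. The result is also an exact capacity over every field. Raja et al. [18] determine the capacity of compound deterministic interference channels whose interference signals are ordered by degradation. The signals $H_{12}\Phi X_2$ are in general not ordered in this way.

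Network coding with unknown transfer matrices was studied for a receiver that wants every source in [19]. Rank-metric codes were used for error control over such networks in [20]. Theorem 3.1 allows each receiver one unwanted source, and this restriction is needed. Suppose $t_1$ hears three sources through one edge, while $t_2$ and $t_3$ each hear only their own source through one edge. Time sharing achieves $(\frac12,\frac12,\frac12)$, whereas conditions (a) and (b) would limit the sum rate to one.

Finally, the hardness result of Kamath et al. [5] concerns the design of the relay operations. In Theorem 4.4 nothing is designed at the relays, and revealing their coefficients would make the problem easy [6]. The group-theoretic step of that theorem follows [13]. The new step is Theorem 4.2, which shows that arbitrary encoders on $G_{\delta,\lambda}$ achieve no larger weighted sum rate than subspace arrangements do.
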